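# Spectral gap of the Metropolis-Hastings chain by an elementary argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atchadé and Perron proved that a Harris ergodic Metropolis-Hastings chain, whose accepted moves define a compact integral operator, has a spectral gap exactly when the essential supremum of its rejection probability is less than one. We give a short, self-contained proof of both implications that uses no spectral theory. One implication comes from a finite cover and dominated convergence, and the other from testing the operator on indicator functions. Harris recurrence is not needed, only convergence in total variation from almost every point. For independent proposals, we also recover the spectrum of the chain without perturbation theory.

**AMS Classification:** 65C40, 60J22, 60J05.

**Keywords:** Metropolis-Hastings algorithm, Spectral gap, Compact operator, Geometric ergodicity.

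## 1 Introduction.

The Metropolis-Hastings (MH) algorithm samples from a distribution $\pi$ by proposing moves and rejecting some of them (Metropolis et al. (1953), Hastings (1970)). When the resulting chain has a spectral gap, it converges geometrically fast, and its averages satisfy the Central Limit Theorem for every square integrable function (Roberts & Rosenthal (1997)).

Frequent rejection is an obstacle. Roberts & Tweedie (1996) showed that geometric ergodicity fails if the rejection probability $r$ has essential supremum 1. Theorem 2.1 of Atchadé & Perron (2002) says that there is no other obstacle when the chain is Harris ergodic and the operator $U$ of accepted moves is compact (see also Atchadé & Perron (2007)). The purpose of this paper is to give a simpler proof of that theorem.

The original proof, which is the shortest we know of, rests on five quoted results:

1. Weyl's theorem on compact perturbations of the essential spectrum.
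2. The description of the spectrum of a multiplication operator.
3. The existence of a spectral value of modulus $\|T\|$ for a self-adjoint operator $T$.
4. The exclusion of the eigenvalues $\pm1$ by Chan & Geyer (1994).
5. The result of Roberts & Tweedie (1996), for necessity.

Later work on MH kernels by Hervé & Ledoux (2016) also goes through the essential spectrum.

We neither quote nor reprove 1–4, and we replace 5 by a direct computation. The idea is that one step of the chain turns any centred function of norm at most one into a sum of two pieces. The first is bounded by a fixed constant, so further steps average it out. The second has norm at most a fixed number below one, and further steps cannot enlarge it. Some power of the operator is therefore a strict contraction.

The ingredients have a history. That strong stability becomes uniform stability for compact perturbations of a uniformly stable semigroup is a principle of Gibson (1980); see also Triggiani (1989). Splitting a function into a bounded part and a remainder is the idea behind the tail norm criteria of Hino (2000) and Gong & Wu (2006). It has a counterpart for Poincaré inequalities in Röckner & Wang (2001). Miclo (2015) and Wang (2014) obtain criteria of this kind under mere irreducibility, using higher order Cheeger inequalities. Our test function for necessity is the one in the easy half of Cheeger's inequality (Lawler & Sokal (1988)). We claim none of these ideas, and we use none of these theorems. Our observation is that the ergodicity assumed by Atchadé and Perron already controls all functions with a given bound at once, so that the splitting finishes the proof immediately.

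In section 2, we fix the notation and prove the theorem. Atchadé and Perron use Weyl's theorem a second time, to find the spectrum of the Independent Metropolis-Hastings (IMH) chain. Section 3 shows that it can be avoided there too.

## 2 The Spectral Gap Criterion.

Let $\mathcal S\subseteq\mathbb R^d$ carry its Borel $\sigma$-algebra and a probability measure $\pi$. Let $Q(x,dy)=\omega(x,y)\pi(dy)$ be a proposal kernel, with $\omega$ jointly measurable. The MH chain has transition kernel

$$P(x,dy)=u(x,y)\pi(dy)+r(x)\delta_x(dy), \tag{1}$$

where

$$u(x,y)=\min\big(\omega(x,y),\omega(y,x)\big),\qquad r(x)=1-\int u(x,y)\pi(dy).$$

We write $\pi(f)=\int f\,d\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\pi)$. The operator $Kf(x)=\int f(y)P(x,dy)$ satisfies

$$Kf=rf+Uf,\qquad Uf(x)=\int u(x,y)f(y)\pi(dy). \tag{2}$$

Because $u$ is symmetric, $P$ is reversible with respect to $\pi$. Hence $\pi(Kf)=\pi(f)$, Jensen's inequality gives $\|Kf\|\le\|f\|$, and $K$ is self-adjoint. Let $K_0$ be the restriction of $K$ to $L_0^2(\pi)=\{f\in L^2(\pi):\pi(f)=0\}$, and let $B$ be the closed unit ball of $L_0^2(\pi)$. The chain has a *spectral gap* if $\|K_0\|<1$.

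Twice the total variation distance to equilibrium is

$$d_n(x)=\sup_{|g|\le1}\left|\int g(y)P^n(x,dy)-\pi(g)\right|\in[0,2]. \tag{3}$$

This function is measurable, since it equals $2\sup_A|P^n(x,A)-\pi(A)|$ with $A$ ranging over a countable generating algebra. As in Atchadé & Perron (2002), the chain is *ergodic* if $d_n(x)\to0$ for $\pi$-almost every $x$, and *Harris ergodic* if it is also Harris recurrent.

**Compactness Condition 2.1.** *The set $U(B)$ has compact closure in $L^2(\pi)$.*

The operator $U$ need not preserve $L_0^2(\pi)$. One could instead ask that $U$ be compact on $L^2(\pi)$, or that $f\mapsto Uf-\pi(Uf)$ be compact on $L_0^2(\pi)$. The three conditions are equivalent, because $L_0^2(\pi)$ has codimension one.

**Theorem 2.1** (Atchadé and Perron). *Assume condition 2.1, and assume that the MH chain is ergodic, as it is in particular when it is Harris ergodic. Then $\|K_0\|<1$ if and only if $\operatorname{ess\,sup}(r)<1$, where the essential supremum is relative to $\pi$.*

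*Proof.* Put $s=\operatorname{ess\,sup}(r)$.

*Sufficiency.* Let $s<1$, and fix $\varepsilon>0$ with $s+\varepsilon<1$. The open balls of radius $\varepsilon$ centred at bounded functions cover $L^2(\pi)$, so finitely many of them cover $U(B)$. Let $C$ be a common bound for their centres. Given $f\in B$, choose a centre $g$ within $\varepsilon$ of $Uf$ and put $h=rf+(Uf-g)$. Then

$$Kf=g+h,\qquad |g|\le C,\qquad \|h\|\le s+\varepsilon. \tag{4}$$

Since $\pi(g)+\pi(h)=\pi(Kf)=0$, we have

$$K^{n+1}f=\big(K^ng-\pi(g)\big)+K^n\big(h-\pi(h)\big).$$

By (3), the first term is at most $Cd_n$ in absolute value. The second has norm at most $\|h-\pi(h)\|\le\|h\|$. Taking the supremum over $f\in B$ gives

$$\|K_0^{n+1}\|\le C\|d_n\|+s+\varepsilon. \tag{5}$$

By dominated convergence $\|d_n\|\to0$, so $\|K_0^m\|<1$ for all large $m$. Take such an $m$ that is a power of 2. A self-adjoint operator $T$ satisfies $\|T\|^2\le\|T^2\|$, because $\|Tf\|^2=\langle f,T^2f\rangle$. Applying this to $K_0,K_0^2,K_0^4,\dots$ yields $\|K_0\|^m\le\|K_0^m\|<1$.

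*Necessity.* First, $r<1$ almost everywhere. Indeed, if $r(x)=1$ then $P^n(x,\cdot)=\delta_x$ for all $n$, and $d_n(x)\to0$ would force $\pi=\delta_x$. But then $\omega(x,x)=1$ and $r(x)=0$, a contradiction.

Now let $s=1$. For $t<1$, the set $A=\{r>t\}$ has measure $p_t>0$, and $p_t\to0$ as $t\uparrow1$. The function $f=1_A-p_t$ lies in $L_0^2(\pi)$ and satisfies $\|f\|^2\le p_t$. Since $P(x,A)\ge r(x)>t$ on $A$,

$$p_t\|K_0\|\ge\langle Kf,f\rangle=\int_AP(x,A)\pi(dx)-p_t^2\ge p_t(t-p_t).$$

Dividing by $p_t$ and letting $t\uparrow1$ gives $\|K_0\|\ge1$. □

**Remark 2.1.**

1. The proof of necessity does not use condition 2.1. In the proof of sufficiency, that condition serves only to produce (4). It can be replaced there by the weaker requirement that $\sup_{f\in B}\|(|Uf|-C)^+\|<1-s$ for some $C$: take for $g$ the truncation of $Uf$ to $[-C,C]$. This is a tail norm condition of the type mentioned in the introduction.

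2. Atchadé and Perron verify compactness through the condition $\iint\omega(x,y)\omega(y,x)\pi(dx)\pi(dy)<\infty$, which implies $u\in L^2(\pi\otimes\pi)$. In that case the cover is unnecessary and the constants are explicit. For $C>0$ and $f\in B$, take $g(x)=\int\min(u(x,y),C)f(y)\pi(dy)$. The Cauchy-Schwarz inequality gives (4) with $\varepsilon=\|(u-C)^+\|_{L^2(\pi\otimes\pi)}$. Thus, for all $n$ and all $C>0$,

$$\|K_0^{n+1}\|\le\operatorname{ess\,sup}(r)+\|(u-C)^+\|_{L^2(\pi\otimes\pi)}+C\|d_n\|.$$

## 3 Spectral Projections of the IMH chain.

This section is not needed for theorem 2.1. Suppose that $\omega(x,y)=w(y)$, where $w\ge0$ and $\pi(w)=1$. Let $\sigma(K_0)$ be the spectrum of $K_0$. Let $\operatorname{ess\,ran}(r)$ be the set of $\lambda$ such that $\pi(|r-\lambda|<\varepsilon)>0$ for all $\varepsilon>0$.

Liu (1996) diagonalised this chain on a discrete state space, and Smith & Tierney (1996) computed its $n$-step kernels. Its spectrum on continuous spaces was found by Atchadé & Perron (2002, theorem 3.1) and by Gåsemyr (2006). We recover the result of Atchadé and Perron by writing down the spectral projections, which are the general form of Liu's eigenvectors.

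Let $E_\lambda$ be the orthogonal projection of $L_0^2(\pi)$ onto

$$H_\lambda=\{f\in L_0^2(\pi): f=0\text{ almost everywhere on }\{r>\lambda\}\}.$$

These subspaces increase with $\lambda$, and $H_\lambda=\bigcap_{\mu>\lambda}H_\mu$. Also $E_\lambda=0$ for $\lambda<0$ and $E_\lambda=I$ for $\lambda\ge1$. Thus $(E_\lambda)$ is a spectral family. We use one textbook fact (Reed & Simon (1980), section VII.3): a real number $\lambda$ belongs to the spectrum of $\int\mu\,dE_\mu$ if and only if $E_{\lambda-\varepsilon}\ne E_{\lambda+\varepsilon}$ for all $\varepsilon>0$.

**Theorem 3.1.** *For the IMH chain with proposal $w(y)\pi(dy)$, we have $K_0=\int\lambda\,dE_\lambda$ and*

$$\operatorname{ess\,ran}(r)\setminus\{0\}\subseteq\sigma(K_0)\subseteq\operatorname{ess\,ran}(r).$$

*If $\pi(r=0)=0$, then $\sigma(K_0)=\operatorname{ess\,ran}(r)$.*

*Proof.* Put $b=\operatorname{ess\,sup}(w)\le\infty$, $A_t=\{w\ge t\}$ and

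$$\varphi(t)=\pi\big(\min(t,w)\big)=\int_0^t\pi(A_v)\,dv.$$

Then $r=1-\varphi(w)$. The function $\varphi$ is nondecreasing and Lipschitz. It maps $(0,b)$ bijectively onto $(0,1)$, since $\pi(A_t)>0$ for $t<b$. Hence, for $0<t<b$ and $f\in L_0^2(\pi)$,

$$A_t=\{r\le1-\varphi(t)\},\qquad E_{1-\varphi(t)}f=1_{A_t}\left(f-\frac{\pi(f1_{A_t})}{\pi(A_t)}\right). \tag{6}$$

For almost every $(x,y)$, we have $u(x,y)=\int_0^b1_{A_t}(x)1_{A_t}(y)\,dt$. Fubini's theorem applies because $\langle U|f|,|f|\rangle\le\|f\|^2$. Together with (6) and the substitution $\lambda=1-\varphi(t)$, it gives

$$\begin{aligned}
\|f\|^2-\langle K_0f,f\rangle
&=\pi\big((1-r)f^2\big)-\langle Uf,f\rangle\\
&=\int_0^b\Big(\pi(A_t)\,\pi(f^21_{A_t})-\pi(f1_{A_t})^2\Big)dt\\
&=\int_0^b\|E_{1-\varphi(t)}f\|^2\,\pi(A_t)\,dt
=\int_0^1\|E_\lambda f\|^2\,d\lambda.
\end{aligned}$$

Integrating by parts, $\langle K_0f,f\rangle=\int\lambda\,d\|E_\lambda f\|^2$. A self-adjoint operator is determined by its quadratic form, so $K_0=\int\lambda\,dE_\lambda$.

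Let $D=\{\lambda-\varepsilon<r\le\lambda+\varepsilon\}$. If $\lambda\notin\operatorname{ess\,ran}(r)$, then $\pi(D)=0$ for small $\varepsilon$. Thus $H_{\lambda-\varepsilon}=H_{\lambda+\varepsilon}$ and $\lambda\notin\sigma(K_0)$.

If $\lambda\in\operatorname{ess\,ran}(r)$ and $0<\varepsilon<\lambda$, then $\pi(D)>0$. By (6), the set $D'=\{r\le\lambda-\varepsilon\}$ also has positive measure. The function $1_D/\pi(D)-1_{D'}/\pi(D')$ belongs to $H_{\lambda+\varepsilon}$ but not to $H_{\lambda-\varepsilon}$. So every nonzero point of $\operatorname{ess\,ran}(r)$ lies in $\sigma(K_0)$.

Finally, if $\pi(r=0)=0$, then (6) gives $\pi(0<r\le\varepsilon)>0$ for all $\varepsilon>0$. Therefore 0 is a limit of nonzero points of $\operatorname{ess\,ran}(r)$, and it belongs to the closed set $\sigma(K_0)$. □
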